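# A fourth-order non-asymptotic formula for minimax signal detection over ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study signal detection in a Gaussian sequence model, the alternative being an ellipsoid with a ball removed. The classical sharp asymptotics identify the minimax second kind error probability up to a term that vanishes with the largest weight $\omega$ of the Ingster filter. We identify it, at every fixed noise level, up to $C\omega^4$. No regularity is required of the singular values or of the ellipsoid, and the exponent $4$ is best possible for our formula. We construct a test that is minimax to the same accuracy, and determine the minimax separation radius up to a factor $1+O(\omega^4)$. In mildly ill-posed problems the Ingster test loses a term of order at least $\omega$, unless the error probability is $1/2$. The best weighted chi-square test loses $O(\omega^4)$ when that probability is below $1/2$, and a term of exact order $\omega^2$ when it is above $1/2$.

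**AMS subject classifications:** 62G10, 62C20, 62E17.

**Keywords and phrases:** Gaussian sequence model, higher-order minimaxity, inverse problems, least favourable priors, signal detection.

## 1. Introduction

Suppose that we observe the Gaussian sequence model
$$Y_j=b_j\theta_j+\varepsilon\xi_j,\qquad j\in\mathbb N.\tag{1.1}$$
The numbers $b_j>0$ and $\varepsilon>0$ are known, the $\xi_j$ are independent standard Gaussian variables, and $\theta\in l^2$ is unknown. The direct problem has $b_j=1$. In a linear inverse problem the $b_j$ are the singular values of the operator. We test $\theta=0$ against the signals of an ellipsoid whose norm is at least $r$.

Two kinds of results are available for this problem. The non-asymptotic theory of Baraud [4] and Laurent, Loubes and Marteau [16] bounds the minimax separation radius from both sides, with different constants. The asymptotic theory of Ermakov [7], Ingster [9] and Ingster, Sapatinas and Suslina [10] (see also [11]) gives the minimax second kind error probability at level $\alpha$ in the form
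$$\beta_{\varepsilon,\alpha}(r)=\Phi(t_{1-\alpha}-u)+o(1)\qquad\text{if } u=O(1)\text{ and }\omega\to0.\tag{1.2}$$
Here $u$ is the value of a quadratic extremal problem and $\omega$ is the largest weight of the associated filter. Marteau and Sapatinas [18] bring the two theories together in their Theorems 4.1 and 4.2, which are our starting point.

Later work treats sharp adaptation [13], moderate and large deviations of quadratic tests [8], and the dependence of rates on the prescribed errors [15]. Other sets of alternatives are treated up to constant or logarithmic factors in [1, 14]. For estimation, a remainder in Pinsker's theorem [21] is given in [2]. We have not found a second term for (1.2) in this literature.

Our aim is to replace (1.2) by the inequality
$$|\beta_{\varepsilon,\alpha}(r)-B^\star(r)|\le C\omega^4,\tag{1.3}$$
where $C$ depends only on $\alpha$ and on an upper bound for $u$. The number $B^\star(r)$ is the error probability of one explicit weighted chi-square test at one explicit signal. It therefore contains all the corrections to (1.2) of orders $\omega$, $\omega^2$ and $\omega^3$. Reaching this accuracy requires a new prior and a new test.

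Section 2 fixes the framework and defines $B^\star(r)$. Section 3 establishes the lower and upper bounds. Section 4 gathers them into the main theorem, proves that its remainder is sharp, and derives the separation radius. It ends with a mildly ill-posed example. Section 5 concludes.

Operations on sequences are coordinatewise, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $l^2$. For random variables, $\|\cdot\|_k$ is the $L^k$ norm. We write $\Phi$, $\phi$ and $t_\gamma$ for the standard Gaussian distribution function, density and $\gamma$-quantile, and put $q=t_{1-\alpha}$. The monic Hermite polynomials are denoted by $H_k$.

## 2. Minimax signal detection

### 2.1. Error probabilities and separation radius

Let $a$ be a positive non-decreasing sequence tending to infinity. For $0<r\le1/a_1$ we test
$$H_0:\theta=0\quad\text{versus}\quad H_1:\theta\in\Theta_a(r)=\Big\{\theta:\ \sum_j a_j^2\theta_j^2\le1,\ \|\theta\|\ge r\Big\}.$$

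**Definition 2.1.** For a test $\Psi$, let $\beta_\varepsilon(r,\Psi)=\sup_{\theta\in\Theta_a(r)}\mathbb P_\theta(\Psi=0)$, with $\sup\emptyset=0$. The *minimax second kind error probability* $\beta_{\varepsilon,\alpha}(r)$ is the infimum of this quantity over $\alpha$-level tests. The *minimax separation radius* $\tilde r_\varepsilon$ is the infimum of the $r$ for which some $\alpha$-level test has $\beta_\varepsilon(r,\Psi)\le\beta$.

Put $X_j=Y_j/\varepsilon$ and $v_j=b_j^2\theta_j^2/\varepsilon^2$. The law of $(X_j^2)_j$ depends only on $v$, and we denote it by $\mathbb P_v$. The alternative becomes the convex set
$$\mathcal V(r)=\{v\ge0:\ \varepsilon^2\langle b^{-2},v\rangle\ge r^2,\ \varepsilon^2\langle a^2b^{-2},v\rangle\le1\}.$$
We assume throughout that
$$\sum_j b_j^{-4}=\infty.\tag{2.1}$$
This holds whenever $b$ is bounded. By Remark 2.1 below, it is also implied by the hypothesis $\omega\to0$ of (1.2).

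### 2.2. Two extremal problems

**Lemma 2.1.** *Let $e$ be a sequence bounded away from $0$ and $\infty$. Then $\sum_je_jv_j^2$ has a unique minimizer $v^e$ on $\mathcal V(r)$. It has finite support, and*
$$\langle ev^e,v-v^e\rangle\ge0\quad\text{for all }v\in\mathcal V(r).\tag{2.2}$$
*For a second such sequence $e'$, we have $\|v^{e'}-v^e\|\le\|e'-e\|_\infty\|v^e\|/\inf_j e'_j$.*

*Proof.* Existence follows from compactness of $\Theta_a(r)$ and lower semicontinuity. Uniqueness follows from strict convexity.

Moving part of $\theta_j^2$ to a smaller index preserves the constraints. Hence $k_j=e_jb_j^2v_j^e$ is non-increasing. If the support were infinite, it would therefore be all of $\mathbb N$. Every small finitely supported perturbation preserving both constraint sums would then be feasible, so $k_j$ would be an affine function of $a_j^2$. Since $k$ is bounded and $a_j\to\infty$, it would be a positive constant. This contradicts (2.1), as $v^e\in l^2$.

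For $v\in l^2$, inequality (2.2) is the first-order condition. A general $v$ reduces to this case by moving all the energy beyond a large index $N$ to $N$. Finally, adding (2.2) for $e$ and $e'$ gives
$$\langle e'(v^{e'}-v^e),v^{e'}-v^e\rangle\le\langle(e-e')v^e,v^{e'}-v^e\rangle.\qquad\square$$

The classical extremal sequence $\bar v$ corresponds to $e=1$. It defines
$$u=\frac{\|\bar v\|}{\sqrt2},\qquad \bar w=\frac{\bar v}{2u},\qquad \omega=\|\bar w\|_\infty .$$
These are the value $u_\varepsilon(r)$, the Ingster filter and the quantity $\omega_{0,r}$ of [18].

For $w\in l^2\setminus\{0\}$, let $T_w=\sum_jw_j(X_j^2-1)$ and let $t_w$ be its $(1-\alpha)$-quantile under $H_0$. The *weighted chi-square test* and its error probability at $v$ are
$$\Psi_w=\mathbf 1\{T_w>t_w\},\qquad B(w,v)=\mathbb P_v(T_w\le t_w).$$

**Definition 2.2.** The *corrected extremal sequence* $v^\star$ is the minimizer in Lemma 2.1 for
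$$e_j=\exp\{2(q-2u)\bar w_j\}.$$
Its normalized Wiener filter and the associated error probability are
$$w^\circ=\frac{v^\star}{2u(1+v^\star)},\qquad B^\star(r)=B(w^\circ,v^\star).$$

From now on we fix $\alpha\in\,]0,1[$ and $U>0$, and assume $u\le U$. Constants $C,c>0$, constants in $O(\cdot)$, and the meaning of "small" depend only on $\alpha$, $U$ and the constants named in the hypotheses.

With $e$ as in Definition 2.2, put $\nu=v^\star/(2u)$ and $g=e\nu$. Lemma 2.1 gives
$$\|\nu-\bar w\|+\|\nu\|_\infty\le C\omega,\qquad \langle g,v-v^\star\rangle\ge0\quad\text{on }\mathcal V(r).\tag{2.3}$$

**Remark 2.1.** The monotonicity of $b_j^2\bar v_j$ does not use (2.1). It gives $\omega\ge b_1^{-2}(2\sum_jb_j^{-4})^{-1/2}$. Thus $\omega$ cannot tend to zero when (2.1) fails.

**Remark 2.2.** The function $B^\star$ is continuous on $]0,1/a_1[$. Indeed, let $r<r'$. Mixing $v\in\mathcal V(r)$ with the image of $\theta=(1/a_1,0,\dots)$, with weight $(r'^2-r^2)/(a_1^{-2}-r^2)$, gives a point of $\mathcal V(r')\subset\mathcal V(r)$. So the minimal value in Lemma 2.1 is continuous in $r$. By (2.2) and the last assertion of that lemma, $\bar v$ and $v^\star$ are continuous in $l^2$. The laws defining $B^\star$ have no atoms and vary continuously with these sequences.

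## 3. Control of the lower and upper bounds

### 3.1. Weighted chi-square statistics

We call a real sequence $w$ a *filter* if $1/4\le\|w\|^2\le1$ and $\eta:=\|w\|_\infty\le1/16$. In this subsection $w$ is a filter, $T=T_w$ and $\sigma^2=2\|w\|^2$. Every signal $v\ge0$ considered satisfies $\langle|w|,v\rangle\le M$ for a constant $M$.

Let $F_v$ and $f_v$ be the distribution function and density of $T$ under $\mathbb P_v$. Its characteristic function is
$$\chi_v(y)=\prod_jz_j^{1/2}\exp\{iyw_j(v_jz_j-1)\},\qquad z_j=(1-2iyw_j)^{-1}.\tag{3.1}$$
We shall use the elementary inequality
$$\Big|e^{A+E}-e^A\sum_{k<n}E^k/k!\Big|\le|E|^n\max(|e^A|,|e^{A+E}|).\tag{3.2}$$

**Lemma 3.1.** *We have $|\chi_v(y)|\le(1+y^2/64)^{-16}$. With $\zeta=(x-\langle w,v\rangle)/\sigma$, uniformly in $x$,*
$$F_v^{(k)}(x)=\sigma^{-k}\Phi^{(k)}(\zeta)+O(\eta),\qquad0\le k\le4,\tag{3.3}$$
$$F_v(x)=\Phi(\zeta)-\phi(\zeta)\Big[\frac{2\langle w^2,v\rangle}{\sigma^2}\zeta+\frac{4\sum_jw_j^3}{3\sigma^3}(\zeta^2-1)\Big]+O(\eta^2).\tag{3.4}$$

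*Proof.* Since $\operatorname{Re}(iyw_jz_j)\le0$, we have $|\chi_v(y)|\le\prod_j(1+4y^2w_j^2)^{-1/4}$. By concavity, $\log(1+4y^2w_j^2)\ge256w_j^2\log(1+y^2/64)$, which gives the first claim. For all real $y$,
$$\log\chi_v(y)=iy\langle w,v\rangle-\frac{\sigma^2y^2}2+2(iy)^2\langle w^2,v\rangle+\frac43(iy)^3\sum_jw_j^3+O\big(\eta^2(|y|^3+y^4)\big).$$
Apply (3.2), with $A$ equal to the first two terms, and invert the Fourier transform. $\square$

For small $\eta$ it follows that $t_w=\sigma q+O(\eta)$, and that $f_v\ge c$ on any fixed bounded interval.

Let $f_v^{[j]}$ be the density with characteristic function $z_j\chi_v$. Fourier inversion gives
$$\frac{\partial F_v}{\partial v_j}=-w_jf_v^{[j]},\qquad f_v^{[j]}=f_v-2w_jf_v'+O(w_j^2).\tag{3.5}$$
We define the *normalized gradient* at a signal $p$ by
$$\gamma_j(w,p)=w_j\,f_p^{[j]}(t_w)/f_p(t_w).$$
The next lemma describes the curvature of the error probability in the signal.

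**Lemma 3.2.** *Let $\eta$ be small and let $p$ and $v=p+d$ be two signals. Put*
$$x=\langle\gamma(w,p),d\rangle,\quad\tau=\langle w^2,d\rangle,\quad\rho=\langle|w|^3,|d|\rangle,\quad\zeta=(t_w-\langle w,p\rangle)/\sigma .$$
*Then*
$$F_v(t_w+x)=B(w,p)+2\sigma^{-4}\zeta\phi(\zeta)\tau^2+O(\eta\tau^2+|\tau|\rho+\rho^2).$$

*Proof.* Write $\chi_v(y)e^{-iyx}=\chi_p(y)e^{E(y)}$, where $E(y)=iy(\sum_jw_jd_jz_j-x)$. Set
$$I[m]=\frac1{2\pi}\int e^{-iyt_w}\chi_p(y)\frac{m(y)}{-iy}\,dy .$$
Then $F_v(t_w+x)-B(w,p)=I[e^E-1]$ and $I[(iy)^k]=(-1)^kF_p^{(k)}(t_w)$. The definition of $x$ says exactly that $I[E]=0$.

Let $\lambda=-f_p'(t_w)/f_p(t_w)=\zeta/\sigma+O(\eta)$. By (3.5), $x=\langle w,d\rangle+2\lambda\tau+O(\rho)$. Hence
$$E(y)=2\tau\{(iy)^2-\lambda iy\}+O\big(\rho(|y|+|y|^3)\big).$$
Using (3.2) with $n=3$, together with $|\tau|\le C\eta$ and $\rho\le C\eta^2$, we obtain
$$I[e^E-1]=2\tau^2\big(F_p^{(4)}+2\lambda F_p^{(3)}+\lambda^2F_p^{(2)}\big)(t_w)+O(\eta\tau^2+|\tau|\rho+\rho^2).$$
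By (3.3), the combination of derivatives equals
$$\sigma^{-4}\phi(\zeta)\{(3\zeta-\zeta^3)+2\zeta(\zeta^2-1)-\zeta^3\}+O(\eta)=\sigma^{-4}\zeta\phi(\zeta)+O(\eta).\qquad\square$$

We also need two perturbation bounds, which rest on Gaussian integration by parts as in [19]. We use Nelson's hypercontractivity theorem [12, Chapter 5] in two dimension-free forms:

- If $G=\sum_nG_n$ is the decomposition by Hermite degree, then $\|G\|_4^2\le\sum_n3^n\|G_n\|_2^2$.
- A polynomial $P$ of degree $n$ in Gaussian variables satisfies $\|P\|_k+\|\nabla P\|_k\le C_{n,k}\|P\|_2$ for every finite $k$.

**Lemma 3.3.** *Let $w$ be finitely supported. The following bounds hold under $\mathbb P_v$, uniformly in $x$, for functions of finitely many coordinates.*

*(i) For every smooth $\Delta$,*
$$\mathbb E\big[|\Delta|\mathbf 1\{|T-x|\le|\Delta|\}\big]\le C(\|\Delta\|_4^2+\|\nabla\Delta\|_2^2).$$

*(ii) If $R$ is a polynomial of degree at most $4$ with $\|R\|_2\le\delta\le1$, then*
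$$\mathbb P_v(T+R\le x)=F_v(x)-\mu_R(x)+O(\delta^2),\qquad\mu_R(x)=\frac1{2\pi}\int e^{-iyx}\mathbb E[Re^{iyT}]\,dy .$$

*Proof.* Put
$$D=2\sum_jw_jX_j\partial_j,\qquad\Gamma=DT=4\sum_jw_j^2X_j^2,\qquad N=2\sum_jw_j(\xi_jX_j-1).$$
The polynomials $\Gamma$ and $N$ have bounded $L^2$ norms. Since $|DP|\le\Gamma^{1/2}|\nabla P|$, we have $\|DP\|_k\le C\|P\|_2$ for fixed $k$ and polynomials $P$ of fixed degree. As in Lemma 3.1,
$$\mathbb Ee^{-\lambda\Gamma}\le\prod_j(1+8\lambda w_j^2)^{-1/2}\le(1+\lambda/32)^{-32}\qquad(\lambda>0),$$
so $\mathbb E\Gamma^{-24}\le C$. Integration by parts gives $\mathbb E[DG]=\mathbb E[NG]$. Applied to $G/\Gamma$, it reads
$$\mathbb E[\mathcal AG]=0,\qquad \mathcal AG=G\,(N/\Gamma+D\Gamma/\Gamma^2)-DG/\Gamma .\tag{3.6}$$
Division by $\Gamma$ is justified by first adding a positive constant to it and then using dominated convergence.

(i) The function $\Xi(s,t)=st^2(s^2+t^2)^{-1/2}$ is $C^1$. It satisfies
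$$|\Xi|\le t^2,\qquad|\partial_t\Xi|\le3|t|,\qquad\partial_s\Xi\ge2^{-3/2}|t|\mathbf 1\{|s|\le|t|\}.$$
Taking $G=\Xi(T-x,\Delta)$ in (3.6) gives
$$\mathbb E[\partial_s\Xi]\le\mathbb E\big[\Delta^2\,|N/\Gamma+D\Gamma/\Gamma^2|\big]+3\,\mathbb E\big[|\Delta||\nabla\Delta|\Gamma^{-1/2}\big].$$
Hölder's inequality concludes.

(ii) By (3.6), $iy\,\mathbb E[e^{iyT}G]=\mathbb E[e^{iyT}\mathcal AG]$. Moreover $\mathcal A^3G=\Gamma^{-6}\sum_{k=0}^3P_kD^kG$, where the $P_k$ are polynomials of bounded degree and norm. Therefore
$$|\mathbb E[e^{iyT}G]|\le C(1+|y|)^{-3}\sum_{k=0}^3\|D^kG\|_2 .\tag{3.7}$$
With $G=R$, this shows that $\mu_R'$ is bounded. The functions $\mu_R$ and $-\mu_R'$ are the densities of the finite measures $\mathbb E[R;T\in\cdot]$ and $\mathbb E[\mathcal AR;T\in\cdot]$. So $F_v-\mu_R$ has bounded variation, bounded derivative, and limits $0$ and $1$. Its Fourier–Stieltjes transform is $\mathbb E[e^{iyT}(1+iyR)]$.

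Esseen's smoothing inequality [20, Chapter V] now bounds the error in (ii) by
$$C\delta^2+C\int_{|y|\le\delta^{-2}}|\mathbb E[e^{iyT}G_y]|\,\frac{dy}{|y|},\qquad G_y=e^{iyR}-1-iyR .$$
For $k\le3$ we have $\|D^kG_y\|_2\le C(|y\delta|^2+|y\delta|^3)$. By (3.7), the integral is at most $C\delta^2+C\delta^3\log(2/\delta)$. $\square$

### 3.2. Control of the lower bound

The test $\Psi_{w^\circ}$ is the Neyman–Pearson test against the Gaussian prior with variances $v^\star$. Gaussian priors are classical here [7, 21], but they are not supported by the alternative. We construct a prior that satisfies the constraints exactly and whose likelihood ratio is within $O(\omega^2)$ of the Gaussian one.

The construction is a dual form of the constrained random walks used in balanced sampling [6] and discrepancy theory [3, 17]. An error in the likelihood ratio then costs only its square in power. This is the mechanism behind "first-order efficiency implies second-order efficiency" [5].

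Fix a constant $K$. A finitely supported $p\ge0$ is *flat* if $\|p\|\le Ku$ and $\|p\|_\infty\le Ku\omega$. A filter $w\ge0$ vanishing outside the support of $p$ is *matched to $p$* if
$$\Big\|w-\frac{p}{2u(1+p)}\Big\|\le K\omega^2 .$$
By (2.3), for a suitable $K$ and small $\omega$, the sequence $v^\star$ is flat and $w^\circ$ is matched to it.

For a prior $\pi$ on $v$, give the coordinates of $\theta$ independent uniform signs. Let $L_\pi$ be the likelihood ratio of the resulting mixture, and $\beta_\pi$ the smallest second kind error probability of an $\alpha$-level test against it. Put $L_w=e^{uT_w}/\mathbb E_0e^{uT_w}$.

**Proposition 3.1.** *Let $\omega$ be small, let $p$ be flat, and let $\ell^1,\dots,\ell^6$ be arbitrary sequences. There is a prior $\pi$ on*
$$Q=\{v:\ 0\le v\le5p,\ \langle\ell^i,v-p\rangle=0\ \text{ for } i\le6\}$$
*such that, for every $w$ matched to $p$,*
$$\mathbb E_0|L_\pi-L_w|\le C\omega^2,\qquad\beta_\pi\ge\int B(w,v)\,d\pi(v)-C\omega^4 .$$

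*Proof.* We work under $\mathbb P_0$, on the coordinates in the support of $p$.

**A Hilbert norm.** Let $\mathcal H$ be the space with norm $\|G\|_{\mathcal H}^2=\sum_n4^n\|G_n\|_2^2$. This norm dominates $\|G\|_4$ and $\|\nabla G\|_2$.

For a sequence $A=(A_j(X_j))_j$ of centred complex functions, put $|A|^2=\sum_j\|A_j\|_{\mathcal H}^2$ and $\Pi(A)=\prod_j(1+A_j)$. Then
$$\|\Pi(A)\|_{\mathcal H}^2=\prod_j(1+\|A_j\|_{\mathcal H}^2)\le e^{|A|^2}.$$
By Cauchy's estimates, the first two derivatives of $\Pi$ are bounded on bounded sets, independently of the dimension.

For $v\in Q$ and $0\le\lambda\le1/2$, put $m_j=v_j(5p_j-v_j)$ and
$$\Lambda_\lambda(v)=\prod_j\Big(1+\frac{v_j}2H_2(X_j)+\frac{v_j^2+\lambda m_j}{24}H_4(X_j)\Big).$$
The likelihood ratio of the point mass at $v$ is $\prod_j\sum_kv_j^kH_{2k}(X_j)/(2k)!$. Dropping the terms $k\ge3$ changes the argument of $\Pi$ by at most $C\|v^3\|\le Cu\omega^2$. Thus
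$$\|L_{\delta_v}-\Lambda_0(v)\|_{\mathcal H}\le Cu\omega^2 .\tag{3.8}$$

Next, $L_w$ is the likelihood ratio of the Gaussian prior under which the means of the $X_j$ have variances $p'=2uw/(1-2uw)$. It is the same product, with $(2k-1)!!\,p_j'^k$ in place of $v_j^k$. Since $w$ is matched to $p$, we have $\|p'-p\|\le Cu\omega^2$. The terms $k\ge3$ have total squared norm at most $\sum_j\sum_{k\ge3}(4p_j')^{2k}\le Cu^2\omega^4$. At $v=p$ and $\lambda=1/2$ we have $v_j^2+\lambda m_j=3p_j^2$, which is the Gaussian fourth moment. Hence
$$\|L_w-\Lambda_{1/2}(p)\|_{\mathcal H}\le Cu\omega^2 .\tag{3.9}$$

**A maximum principle.** Fix a real $G$ with $\|G\|_{\mathcal H}=1$, and let $\psi(\lambda,v)=\langle G,\Lambda_\lambda(v)\rangle_{\mathcal H}$. The Hessian $\nabla^2\psi$ in $v$ has operator norm at most $C$ on $Q$, by the bounds on $\Pi$ and the inequality $\|d^2\|\le\|d\|^2$. Since the product is affine in each factor,
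$$\partial_\lambda\psi=\frac1{2(1-\lambda)}\sum_jm_j\,\partial_j^2\psi .\tag{3.10}$$

Let $v$ maximize $\psi(\lambda,\cdot)$ on $Q$, and let $I=\{j:m_j>0\}$. Every direction supported on $I$ and orthogonal to the $\ell^i$ is feasible with both signs. So the matrix
$$\big(\sqrt{m_jm_k}\,\partial_j\partial_k\psi\big)_{j,k\in I}$$
is negative semidefinite on a subspace of codimension at most $6$. It has at most six positive eigenvalues, each at most $C\|p\|_\infty^2$. Its trace is the sum in (3.10). Hence $\partial_\lambda\psi\le Cu\omega^2$ at every maximizer.

The function $\lambda\mapsto\max_Q\psi(\lambda,\cdot)$ is Lipschitz. Where its derivative exists, it equals $\partial_\lambda\psi$ at a maximizer. Since $p\in Q$, integration gives
$$\langle G,\Lambda_{1/2}(p)\rangle_{\mathcal H}\le\max_{v\in Q}\langle G,\Lambda_0(v)\rangle_{\mathcal H}+Cu\omega^2 .$$
This holds for every unit $G$. By separation, $\Lambda_{1/2}(p)$ is within $Cu\omega^2$ of the convex hull of $\Lambda_0(Q)$, which is a compact finite-dimensional set. This defines a finitely supported prior $\pi$ on $Q$, not depending on $w$. By (3.8) and (3.9),
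$$\Delta:=(L_\pi-L_w)/u\quad\text{satisfies}\quad\|\Delta\|_{\mathcal H}\le C\omega^2 .$$

**Completing the proof.** Let $l=e^{ut_w}/\mathbb E_0e^{uT_w}$. Then $l\ge c$, $\Psi_w=\mathbf 1\{L_w>l\}$, and
$$|L_w-l|\ge cu\min(1,|T_w-t_w|).$$
For any $\alpha$-level test $\Psi$,
$$\begin{aligned}\mathbb E_0[(\Psi-\Psi_w)L_\pi]&\le\mathbb E_0[(\Psi-\Psi_w)(L_w-l+u\Delta)]\\&\le\mathbb E_0(u|\Delta|-|L_w-l|)_+\\&\le u\,\mathbb E_0\big[|\Delta|\mathbf 1\{|T_w-t_w|\le|\Delta|/c\}\big]+\frac uc\,\mathbb E_0\Delta^2 .\end{aligned}$$
By Lemma 3.3(i), this is at most $C\omega^4$. $\square$

**Proposition 3.2.** *Let $\omega$ be small. Let $p\in\mathcal V(r')$ be flat, for some radius $r'$, and let $w$ be matched to $p$. Then*
$$\beta_{\varepsilon,\alpha}(r')\ge B(w,p)-C\omega^4 .\tag{3.11}$$
*Moreover, every filter $\tilde w$ with $\eta=\|\tilde w\|_\infty$ small satisfies*
$$B(\tilde w,p)\ge B(w,p)-C(\omega^4+\eta^2\omega^2).\tag{3.12}$$

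*Proof.* Apply Proposition 3.1 to the six sequences
$$b^{-2},\quad a^2b^{-2},\quad w^2,\quad\gamma(w,p),\quad\tilde w^2,\quad\gamma(\tilde w,p),$$
taking $\tilde w=w$ for (3.11). The first two ensure $Q\subset\mathcal V(r')$, so $\beta_{\varepsilon,\alpha}(r')\ge\beta_\pi$.

The other four ensure that $x=\tau=0$ in Lemma 3.2, for both filters and all $v\in Q$. Since $\|v-p\|_\infty\le C\omega$, we have $\rho\le C\omega^2$ for $w$ and $\rho\le C\eta\omega$ for $\tilde w$. Hence, on $Q$,
$$B(w,v)=B(w,p)+O(\omega^4),\qquad B(\tilde w,v)=B(\tilde w,p)+O(\eta^2\omega^2).$$
The first relation gives $\beta_\pi\ge B(w,p)-C\omega^4$. The second gives $\beta_\pi\le B(\tilde w,p)+C\eta^2\omega^2$. $\square$

### 3.3. Control of the upper bound

We first choose a filter whose normalized gradient at $v^\star$ is exactly the vector $g$ of (2.3).

**Lemma 3.4.** *For small $\omega$ there is a filter $w^\star$ with $\gamma(w^\star,v^\star)=g$ and $w_j^\star=g_j(1+O(\omega))$. It is matched to $v^\star$, and*
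$$B(w^\star,v^\star)=B^\star(r)+O(\omega^4).$$

*Proof.* On the finite-dimensional box $0.9g\le w\le1.1g$, consider the continuous map
$$w\mapsto\big(g_j\,f_{v^\star}(t_w)/f^{[j]}_{v^\star}(t_w)\big)_j,$$
where the densities are those of $T_w$. By (3.5) the ratios are $1+O(\omega)$, so the box is mapped into itself. Brouwer's theorem gives a fixed point $w^\star$.

For this filter, (3.3) gives $f'_{v^\star}/f_{v^\star}=-(q-u)+O(\omega)$ at $t_{w^\star}$. By (3.5),
$$w_j^\star=g_j\{1-2(q-u)w_j^\star+O(\omega^2)\}.$$
Using (2.3), we obtain the following identities up to errors of $l^2$ norm $O(\omega^2)$:
$$g=\nu+2(q-2u)\nu^2,\qquad w^\star=g-2(q-u)\nu^2=\nu-2u\nu^2=w^\circ .$$
This cancellation is the reason for the choice of $e$ in Definition 2.2. Both $w^\star$ and $w^\circ$ are thus matched to $v^\star$, and (3.12) applies in both directions. $\square$

By Lemma 3.2, the error probability of $\Psi_{w^\star}$ can still increase quadratically in one direction. We offset this with a quartic statistic. For a finitely supported $h$, let
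$$R_h=\Big(\sum_jh_j(X_j^2-1)\Big)^2-\sum_jh_j^2(4X_j^2-2).$$
Equivalently, $R_h=\sum_{j\ne k}h_jh_kH_2(X_j)H_2(X_k)+\sum_jh_j^2H_4(X_j)$. This is an unbiased estimator of $\langle h,v\rangle^2$.

Weighting by $e^{iyT_w}/\chi_v(y)$ gives $X_j$ the moments of a Gaussian variable with squared mean $v_jz_j^2$ and variance $z_j$. Consequently,
$$\frac{\mathbb E_v[R_he^{iyT_w}]}{\chi_v(y)}=\Big(\sum_jh_j(v_jz_j^2+z_j-1)\Big)^2+\sum_jh_j^2\big\{4v_jz_j^2(z_j-1)+2(z_j-1)^2\big\}.\tag{3.13}$$

Now take $w=w^\star$ and $h=w^2-\vartheta w$, where $\vartheta=\langle w^2,w\rangle/\|w\|^2$. Then $\langle h,w\rangle=0$ and $|h_j|\le C\omega w_j$. Define
$$\Psi^\star=\mathbf 1\{T_{w^\star}+\kappa R_h>t^\star\},\tag{3.14}$$
where $t^\star$ is the exact $(1-\alpha)$-quantile under $H_0$.

**Proposition 3.3.** *There is $\kappa=\kappa(\alpha,U)>0$ such that, for small $\omega$ and all $v\in\mathcal V(r)$,*
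$$\mathbb P_v(\Psi^\star=0)\le B^\star(r)+C\omega^4-c\min\{1,\langle g,v-v^\star\rangle\}.\tag{3.15}$$
*Moreover, $B(w^\star,v)\le B^\star(r)+C\omega^2$. If $u\ge q+z_0$ for a constant $z_0>0$, this last $\omega^2$ can be replaced by $\omega^4$.*

*Proof.* Write $w=w^\star$ and $T=T_w$. We choose a large $M$, then $\kappa$, and then require $\omega$ to be small.

**Effect of $R_h$.** Suppose that $\langle w,v\rangle\le M$. Then $|\langle h,v\rangle|\le C\omega$ and $\sum_jh_j^2(1+v_j)\le C\omega^2$. Hence $\|R_h\|_2\le C\omega^2$.

We have $|z_j|\le1$, $|z_j-1|\le2|y|w_j$, and $z_j-1=2iyw_j+O(y^2w_j^2)$. Because $\langle h,w\rangle=0$, the first sum in (3.13) equals $\langle h,v\rangle+O(\omega^2(1+y^2))$. The second is $O(\omega^4(1+y^2))$. Lemma 3.3(ii) then gives, uniformly in $t$,
$$\mathbb P_v(T+\kappa R_h\le t)=F_v(t)-\kappa f_v(t)\langle h,v\rangle^2+O(\omega^2|\langle h,v\rangle|+\omega^4),\tag{3.16}$$
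with a constant depending on $\kappa$. Taking $v=0$ shows that $t^\star=t_w+O(\omega^4)\le q+1$.

**Large signals.** Suppose that $\langle w,v\rangle>M$. Dropping the square in $R_h$ gives
$$T+\kappa R_h\ge T_{w'}-1,\qquad w'=w-4\kappa h^2,\qquad w/2\le w'\le w .$$
The statistic $T_{w'}$ has mean $m>M/2$ and variance at most $2+m$. By Chebyshev's inequality, $\mathbb P_v(\Psi^\star=0)\le\frac12\Phi(q-U)$ for a suitable $M=M(\alpha,U)$. Since $B^\star(r)=\Phi(q-u)+O(\omega)$, this proves (3.15) for such $v$. The argument also applies when $\kappa=0$.

**The remaining signals.** Let $v\in\mathcal V(r)$ with $\langle w,v\rangle\le M$. Apply Lemma 3.2 with $p=v^\star$. By Lemma 3.4 and (2.3), $x=\langle g,v-v^\star\rangle$ lies in $[0,2M]$. Also $\rho\le C\omega^2$.

Let $c_1>0$ be a lower bound for $f_v$ on $[q-1,q+1+2M]$. Then
$$F_v(t_w)\le F_v(t_w+x)-c_1x\le B^\star(r)-c_1x+C_1(\tau^2+\omega^4),\tag{3.17}$$
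where $c_1$ and $C_1$ do not depend on $\kappa$.

As $|\tau|\le C\omega$, this proves $B(w^\star,v)\le B^\star(r)+C\omega^2$. If $u\ge q+z_0$, then $\zeta\le-z_0/2$ in Lemma 3.2. The terms involving $\tau$ there are at most $-c\tau^2+C|\tau|\omega^2\le C\omega^4$, which proves the last assertion.

For (3.15), note that $\langle h,v^\star\rangle=2u\langle h,\nu-w\rangle=O(\omega^2)$ and $\langle w,v-v^\star\rangle=x+O(\omega)$. Since $w^2=h+\vartheta w$ with $\vartheta=O(\omega)$, we get $\tau=\langle h,v\rangle+O(\omega x+\omega^2)$. Hence
$$\tau^2\le2\langle h,v\rangle^2+C(\omega^2x+\omega^4).$$
Take $\kappa=(2C_1+1)/c_1$. Combining (3.16) and (3.17) gives
$$\mathbb P_v(\Psi^\star=0)\le B^\star(r)-\frac{c_1}2x-\langle h,v\rangle^2+C\omega^2|\langle h,v\rangle|+C\omega^4 .$$
Maximizing over the value of $\langle h,v\rangle$ proves (3.15). $\square$

## 4. Sharp results at a fixed noise level

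### 4.1. General results

We can now state the main result.

**Theorem 4.1.** *Let $\alpha\in\,]0,1[$ and $U>0$. There are constants $C$ and $\omega_0>0$, depending only on $\alpha$ and $U$, with the following properties. Consider the model (1.1) under (2.1), with any $\varepsilon>0$ and any $0<r\le1/a_1$ such that $u\le U$.*

*(a) The minimax second kind error probability satisfies*
$$|\beta_{\varepsilon,\alpha}(r)-B^\star(r)|\le C\omega^4 .$$

*(b) If $\omega\le\omega_0$, the test $\Psi^\star$ of (3.14) has level exactly $\alpha$, and*
$$\beta_\varepsilon(r,\Psi^\star)\le\beta_{\varepsilon,\alpha}(r)+C\omega^4 .$$
*If $u\ge t_{1-\alpha}+z_0$ with $z_0>0$, the same holds for $\Psi_{w^\star}$, with $C$ and $\omega_0$ depending also on $z_0$.*

*(c) With $S=\sum_j\bar w_j^3$,*
$$\Big|\beta_{\varepsilon,\alpha}(r)-\Phi\Big(t_{1-\alpha}-u+\frac43u(2u-t_{1-\alpha})S\Big)\Big|\le C\omega^2 .$$

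*Proof.* We may assume that $\omega$ is small, since otherwise (a) and (c) hold by enlarging $C$. Parts (a) and (b) follow from Proposition 3.3 and from (3.11) with $p=v^\star$ and $w=w^\circ$.

For (c), inequalities (2.2) and (2.3) give
$$0\le\langle\bar w,\nu-\bar w\rangle\le\langle\bar w-g,\nu-\bar w\rangle\le C\omega^2 .$$
Hence $\|v^\star\|/\sqrt2=u+O(\omega^2)$. The angle between $w^\circ$ and $v^\star$ is $O(\omega)$. For $w=w^\circ$ we therefore have $\sigma=1+O(\omega)$ and
$$\frac{\langle w,v^\star\rangle}\sigma=u+O(\omega^2),\qquad\sum_jw_j^3=S+O(\omega^2),\qquad\langle w^2,v^\star\rangle=2uS+O(\omega^2).$$
Note that $S\le\omega/2$. At $v=0$, formula (3.4) gives $t_w/\sigma=q+\frac43S(q^2-1)+O(\omega^2)$. At $v=v^\star$ it then gives
$$B^\star(r)=\Phi\Big(q-u+\frac43S\big\{q^2-(q-u)^2-3u(q-u)\big\}\Big)+O(\omega^2).$$
The expression in braces equals $u(2u-q)$. $\square$

We add three comments on this result.

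- Part (a) contains (1.2), that is, Theorem 4.2(b) of [18]. It holds for each $\varepsilon$, and its constant is the same for all $a$ and $b$.
- The number $B^\star(r)$ is obtained from two quadratic programs with two linear constraints each, followed by one-dimensional Fourier inversions of (3.1).
- Up to $O(\omega)$, the condition $u>t_{1-\alpha}$ in (b) means that the minimax error probability is below $1/2$. Proposition 4.3 shows that it cannot be dropped for weighted chi-square tests.

The remainder in (a) has the right order.

**Proposition 4.1.** *For every $\alpha\in\,]0,1[$ and $u>0$ there is a sequence of problems with this value of $u$, with $\omega\to0$, and with*
$$\beta_{\varepsilon,\alpha}(r)\le B^\star(r)-c\,\omega^4 .$$

*Proof.* Let $n\ge2$, $\varepsilon=1$ and $r^2=3u\sqrt n$. Take
$$\big(b_j^{-2},\ 5u\sqrt n\,a_j^2\big)=\begin{cases}(1,1),&j\le n,\\(2,2),&n<j\le2n,\\(2,j),&j>2n.\end{cases}$$
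For $v\in\mathcal V(r)$, let $u\sqrt n+\delta_1$ and $u\sqrt n+\delta_2$ be the sums of $v$ over the first two blocks. Put $W=\sum_{j>2n}\theta_j^2$. The constraints imply
$$\delta_1+2\delta_2+W\ge0,\qquad\delta_1+4\delta_2+4W\le0 .$$
Thus $3\delta_1+4\delta_2\ge0\ge\delta_1+4\delta_2$, and so $0\le\delta_1-\delta_2\le7(\delta_1+\delta_2)$.

The first-order condition (2.2), which is sufficient by convexity, now shows that $\bar v=v^\star=un^{-1/2}\mathbf 1\{j\le2n\}$. Hence $\omega=1/(2\sqrt n)$ and $B^\star(r)=B(\bar w,\bar v)$.

Take $w=\bar w$. Let $h$ equal $\omega^2$ on the first block, $-\omega^2$ on the second, and $0$ elsewhere. For $v\in\mathcal V(r)$, put $m=\langle w,v\rangle=u+x$. Then $x\ge0$, $m\le5u/2$ and $|\langle h,v\rangle|\le7\omega x$. In particular $\|R_h\|_2\le C\omega^2$.

The right side of (3.13) equals
$$\langle h,v\rangle^2z_1^4+\omega^4\{8m\,iy+4(iy)^2\}+O\big(\omega^5(1+|y|^3)\big).$$
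For $0<\kappa\le1$ and $t=q+O(\omega)$, Lemmas 3.1 and 3.3(ii) give
$$\mathbb P_v(T_w-\kappa R_h\le t)=F_v(t)+4\kappa\omega^4\phi(q-m)(q^2-1-m^2)+O(\langle h,v\rangle^2+\omega^5+\kappa^2\omega^4).$$
This also holds at $v=0$, with $m=0$. So the null $(1-\alpha)$-quantile of $T_w-\kappa R_h$ is
$$t_w-4\kappa\omega^4(q^2-1)+O(\omega^5+\kappa^2\omega^4).$$
The probability $F_v(t_w)$ depends on $v$ only through $m$, and (3.5) gives $F_v(t_w)\le B^\star(r)-cx$. The error probability of the resulting $\alpha$-level test is therefore at most
$$B^\star(r)-cx-4\kappa\omega^4m^2\phi(q-m)+C(\omega^2x^2+\omega^5+\kappa^2\omega^4).$$
Fix $\kappa$ small and let $n\to\infty$. $\square$

### 4.2. Deriving the minimax separation radius

In the regime of small $\omega$, the next result closes the gap between the two bounds in Theorem 4.1 of [18].

**Theorem 4.2.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $U,K>0$. There are constants $C$ and $\omega_0>0$, depending only on these four numbers, with the following property. If $r$ satisfies $u\le U$, $\omega\le\omega_0$ and $|B^\star(r)-\beta|\le K\omega^2$, then*
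$$|\tilde r_\varepsilon/r-1|\le C\big(|B^\star(r)-\beta|+\omega^4\big).$$
*In particular, $\tilde r_\varepsilon=r(1+O(\omega^4))$ when $B^\star(r)=\beta$.*

*Proof.* Since $B^\star(r)=\Phi(q-u)+O(\omega)$, we have $u\ge(q-t_\beta)/2>0$. Put $\delta=C_1|B^\star(r)-\beta|+C_2\omega^4$. We choose $C_1$, then $C_2$, and then $\omega_0$ with $C_2\omega_0^2\le1$. This ensures $\delta\le(C_1K+1)\omega^2$.

If $v\in\mathcal V((1+\delta)r)$, then both $v$ and $(1+\delta)^{-2}v$ lie in $\mathcal V(r)$. By (2.3),
$$\langle g,v-v^\star\rangle\ge2\delta\langle g,v^\star\rangle\ge c\delta .$$
By (3.15), $\beta_\varepsilon((1+\delta)r,\Psi^\star)\le B^\star(r)+C\omega^4-c\delta\le\beta$ for large $C_1$ and $C_2$.

Conversely, $p=(1-\delta)^2v^\star$ lies in $\mathcal V((1-\delta)r)$ and is flat. The filter $w^\circ$ is matched to $p$, with a constant depending on $C_1$ but not on $C_2$. Integrating (3.5) from $p$ to $v^\star$ gives $B(w^\circ,p)\ge B^\star(r)+c\delta$, with $c$ independent of $C_1$ and $C_2$. By (3.11),
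$$\beta_{\varepsilon,\alpha}((1-\delta)r)\ge B^\star(r)+c\delta-C'\omega^4,$$
where $C'$ does not depend on $C_2$. The right side exceeds $\beta$ for large $C_1$ and $C_2$. $\square$

### 4.3. An example: Sobolev ellipsoids in mildly ill-posed problems

Let $a_j=j^s$ and $b_j=j^{-t}$, with $s>0$ and $t\ge0$. Fix $\alpha+\beta<1$. In this subsection constants may depend on $s,t,\alpha,\beta$. Put $u_0=t_{1-\alpha}-t_\beta$ and $k(x)=x^{2t}(1-x^{2s})_+$, and define
$$I_0=\int_0^1k^2,\quad I_1=\int_0^1x^{2t}k,\quad I_2=\int_0^1x^{2t+2s}k,\quad I_3=\int_0^1k^3,$$
$$m_\varepsilon=\Big(\frac{\sqrt{I_0/2}}{I_2u_0\varepsilon^2}\Big)^{2/(4s+4t+1)}.$$

#### 4.3.1. Expansion of the minimax separation radius

**Proposition 4.2.** *For small $\varepsilon$, the equation $B^\star(r)=\beta$ has a root $r_\varepsilon^\star$ at which $\omega\asymp m_\varepsilon^{-1/2}$, and*
$$\tilde r_\varepsilon=r_\varepsilon^\star\big(1+O(\varepsilon^{8/(4s+4t+1)})\big).$$
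*The first two terms are*
$$\tilde r_\varepsilon=\sqrt{\frac{I_1}{I_2}}\;m_\varepsilon^{-s}\Big[1+\frac{8s\,(t_{1-\alpha}-2t_\beta)\,I_3}{3(4s+4t+1)(2I_0)^{3/2}}\;m_\varepsilon^{-1/2}+O(m_\varepsilon^{-1})\Big].$$

*Proof.* For real $m\in[m_\varepsilon/2,2m_\varepsilon]$, put $\bar v_j=Zk(j/m)$. Choose $Z$ and $r=r(m)$ so that both constraints of $\mathcal V(r)$ are equalities.

Since $k(x)\ge x^{2t}-x^{2t+2s}$, with equality on the support of $k$, condition (2.2) holds with $e=1$. So $\bar v$ is the extremal sequence, as in [10]. Riemann sums give, each with relative error $O(1/m)$,
$$r=\sqrt{I_1/I_2}\,m^{-s},\qquad u=u_0(m_\varepsilon/m)^{(4s+4t+1)/2},\qquad S=I_3(2I_0)^{-3/2}m^{-1/2}.$$
Also $\omega\asymp m^{-1/2}$. The function $B^\star(r(m))=\Phi(q-u)+O(\omega)$ is continuous by Remark 2.2, so it takes the value $\beta$. Theorem 4.2 gives the first assertion.

For the second, take $m=m_\varepsilon(1+\delta)^{-2/(4s+4t+1)}$ with
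$$\delta=\tfrac43(2u_0-q)I_3(2I_0)^{-3/2}m_\varepsilon^{-1/2}.$$
By Theorem 4.1, $B^\star(r(m))=\beta+O(\omega^2)$. Theorem 4.2 then gives $\tilde r_\varepsilon=r(m)(1+O(1/m))$. $\square$

#### 4.3.2. Performance of weighted chi-square tests

Work at $r=r_\varepsilon^\star$, and define the loss of a test by
$$\mathcal L(\Psi)=\beta_\varepsilon(r,\Psi)-\beta_{\varepsilon,\alpha}(r).$$
Theorem 4.1 gives $\mathcal L(\Psi^\star)=O(m_\varepsilon^{-2})$ for every $\beta$.

**Proposition 4.3.** *The following statements hold as $\varepsilon\to0$.*

*(a) If $\beta\ne1/2$, the Ingster test with its exact null quantile satisfies $\mathcal L(\Psi_{\bar w})\ge c\,m_\varepsilon^{-1/2}$.*

*(b) With the infimum taken over all real $w\in l^2\setminus\{0\}$,*
$$\inf_w\mathcal L(\Psi_w)=O(m_\varepsilon^{-2})\quad\text{if }\beta<\tfrac12,\qquad\inf_w\mathcal L(\Psi_w)\asymp m_\varepsilon^{-1}\quad\text{if }\beta>\tfrac12 .$$

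*Proof.* Write $r=r(m)$ as above, and note that $q-u\to t_\beta$.

**A feasible direction.** Let $J$ be the set of $j\in[m/3,2m/3]$ with $v_j^\star\ge\bar v_j/2$. On this interval $\bar v_j\asymp\omega$, so by (2.3) only $O(1)$ of its indices are missing from $J$.

The functions $x^{2t}$, $x^{2t+2s}$ and $k^2$ are linearly independent on $[1/3,2/3]$. Hence the least squares residual of $(k^2(j/m))_{j\in J}$ on the first two functions is uniformly bounded, and its squared norm is at least $cm$. Multiplying it by a small multiple of $m^{-1/2}$ gives a sequence $d$ with
$$v^\star\pm d\in\mathcal V(r),\qquad\|d\|_\infty\le C\omega,\qquad\langle\bar w,d\rangle=0,\qquad\langle\bar w^2,d\rangle\asymp\omega .$$

**Part (a).** By (3.4), with $\zeta\to t_\beta\ne0$,
$$B(\bar w,v^\star\pm d)=B(\bar w,v^\star)\mp2\zeta\phi(\zeta)\langle\bar w^2,d\rangle+O(\omega^2).$$
By (3.12), $B(\bar w,v^\star)\ge B^\star(r)-C\omega^4$. One of the two signs proves the claim.

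**Part (b).** Both upper bounds follow from Proposition 3.3. Let $\beta>1/2$, and suppose that $\mathcal L(\Psi_{\tilde w})=o(\omega^2)$ along a sequence $\varepsilon\to0$. Normalize so that $\|\tilde w\|=\|w^\circ\|$.

We first show that $\|\tilde w-w^\circ\|\to0$. Use the prior from the proof of (3.11), with $p=v^\star$ and $w=w^\circ$. Against it, $\Psi_{w^\circ}$ has error $\beta+o(1)$ and $\Psi_{\tilde w}$ has error at most $\beta+o(1)$. Both tests have exact level $\alpha$, and $\mathbb E_0|L_\pi-L_{w^\circ}|\to0$. With $l$ as in the proof of Proposition 3.1, it follows that
$$\mathbb E_0\big[|\Psi_{w^\circ}-\Psi_{\tilde w}|\,|L_{w^\circ}-l|\big]=\mathbb E_0[(\Psi_{w^\circ}-\Psi_{\tilde w})L_{w^\circ}]\to0 .$$
Since $T_{w^\circ}$ is asymptotically Gaussian, $\mathbb P_0(\Psi_{\tilde w}\ne\Psi_{w^\circ})\to0$.

Write $\tilde w=\vartheta w^\circ+\tilde h$ with $\tilde h\perp w^\circ$. The function $\psi(x)=-\frac12\log(1-2ix)-ix$ satisfies
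$$\psi(x+x')-\psi(x)-\psi(x')=-2xx'+O\big(|xx'|(|x|+|x'|)\big).$$
Summing over coordinates shows that the joint null characteristic function of $(T_{w^\circ},T_{\tilde h})$ factorizes asymptotically. Along a subsequence, this pair converges in law to an independent pair $(Z,V)$ with $Z$ standard Gaussian. We may also assume that $\vartheta\to\vartheta_0$ and $t_{\tilde w}\to\tilde t$.

By the portmanteau theorem, the two events
$$\{Z>q,\ \vartheta_0Z+V<\tilde t\},\qquad\{Z<q,\ \vartheta_0Z+V>\tilde t\}$$
have probability zero. Considering $Z$ close to $q$ on either side gives $V=\tilde t-\vartheta_0q$ almost surely. The variables $T_{\tilde h}$ are centred with bounded fourth moments, so $V=0$ and $\|\tilde h\|\to0$. Then $|\vartheta_0|=1$, and the first event rules out $\vartheta_0=-1$. Thus $\|\tilde w-w^\circ\|\to0$.

In particular, $\tilde w$ is a filter with $\|\tilde w\|_\infty\to0$. By (3.12), $B(\tilde w,v^\star)\ge B^\star(r)-o(\omega^2)$. Choose the sign of $d$ so that $x=\langle\gamma(\tilde w,v^\star),d\rangle\le0$. In Lemma 3.2 we have $\rho=o(\omega)$, $\zeta\to t_\beta>0$, and $\tau=\langle\bar w^2,d\rangle+o(\omega)$. Hence
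$$B(\tilde w,v^\star+d)\ge F_{v^\star+d}(t_{\tilde w}+x)\ge B^\star(r)+c\,\omega^2 .$$
By Theorem 4.1(a), this contradicts $\mathcal L(\Psi_{\tilde w})=o(\omega^2)$. $\square$

## 5. Conclusions

The Gaussian asymptotics (1.2) are the leading term of a formula that holds at a fixed noise level, with a sharp remainder $C\omega^4$ uniform over operators and ellipsoids. The formula yields the minimax separation radius to the same relative accuracy. It also reveals a transition at $\beta=1/2$ that is invisible at first order. Below this value a weighted chi-square test is minimax to order $\omega^4$. Above it, in the Sobolev example, none is, and the quartic correction in (3.14) restores this accuracy.

Our constants depend on $\alpha$ and $U$, so vanishing error probabilities are not covered. The bounds are also uninformative when $\omega$ stays away from zero, as in severely ill-posed problems. The coefficient of the term of order $\omega^4$ remains to be determined.
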